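\documentclass[12pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\CT}{\mathit{CT}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\den}{\mathrm{den}}
\newcommand{\Z}{\mathbb{Z}}

\title{Bounded Asynchronous Cheap Talk:\\ Exact Implementation without Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a synchronous system with enough players, a mediator can be replaced by a conversation of bounded length. The known asynchronous replacements use randomized consensus, and their length is bounded only in expectation. We ask when a $(k,t)$-robust equilibrium can be implemented \emph{exactly} by asynchronous cheap talk in which the honest players \emph{always} move within a fixed number of messages, even if $k+t\ge1$ players deviate. We consider finite games with $n>4k+4t$ players, private channels, and mediators that use rational probabilities and are themselves bounded in this sense.

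For games of complete information we give a full answer. A distribution produced by the mediator can be implemented if and only if its support is connected under changes of one player's action. For Bayesian games we treat the mediators whose outcome does not depend on the scheduler; their outcomes are the no-signaling correlations. If $k+t=1$, connectivity at every type profile is necessary and sufficient. If $k+t\ge2$, it is not sufficient, but full support is. Our protocols are perfectly secure and do not depend on the utilities.
\end{abstract}

\section{Introduction}

Two drivers who reach a crossing do well to obey the traffic light. The light is a \emph{mediator}: it draws a profile of actions and tells each player only its own part. Work in game theory \cite{Barany,Forges90} and in cryptography \cite{BGW} shows that, given enough players, such a device can be replaced by \emph{cheap talk} among the players. Two results of this kind are our starting point. Both concern \emph{$(k,t)$-robust} equilibria, which withstand a coalition of $k$ rational players together with $t$ players who behave arbitrarily. Neither requires knowledge of the utilities.
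\begin{itemize}
\item[R1.] In a synchronous system, a mediator can be implemented if $n>3k+3t$, by cheap talk with bounded running time (Abraham, Dolev, Gonen, and Halpern \cite{ADGH06}).
\item[R2.] In an asynchronous system, a mediator can be implemented if $n>4k+4t$ (Abraham, Dolev, Geffner, and Halpern \cite{ADGH19}; ADGH from now on).
\end{itemize}

R2 is weaker than R1 in two ways. First, it needs more players. Geffner and Halpern \cite{GH23} proved that this is unavoidable in general, and they extended both results to sequential equilibrium \cite{GH24}. Second, it gives up bounded running time. The protocol behind R2 calls randomized Byzantine agreement, and the bound that its analysis supplies is on the \emph{expected} number of messages \cite{ADGH19,GH19}. For synchronous systems, the line between bounded and unbounded cheap talk is a main subject of \cite{ADH08}. Here we study it for asynchronous systems.

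The natural guess is that bounded asynchronous talk can do very little. General protocols for asynchronous secure computation have the players agree on whose inputs and random values to use \cite{BCG,BH07,AAPS}. By the theorem of Fischer, Lynch, and Paterson \cite{FLP}, agreement cannot be guaranteed to terminate. Even a common random bit is out of reach \cite{FKT}. One can cut a protocol short and accept a small error. But the error is then under the influence of the scheduler and the deviators, and any error can break an incentive constraint that holds with equality.

We show that a large class of mediators can be implemented with no error and no agreement, and with no more players than in R2. Call cheap talk \emph{bounded} if, in every history with at most $k+t$ deviators, the other players all move and send at most a fixed number of messages. Call a set of action profiles \emph{connected} if one can pass between any two of its members, within the set, by changing one player's action at a time. Suppose that $n>4k+4t$, that $k+t\ge 1$, and that the mediator is itself bounded and uses rational probabilities. Our results are as follows.
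\begin{itemize}
\item In a game of complete information, bounded cheap talk can reproduce a distribution of the mediator if and only if its support is connected. It can then do so while preserving $(k,t)$-robustness, with communication polynomial in the description of the distribution.
\item In a Bayesian game, suppose that the mediator's outcome does not depend on the scheduler. Such outcomes are exactly the \emph{no-signaling} correlations. If $k+t=1$, bounded implementation is possible if and only if the support is connected at every type profile.
\item For the same mediators and $k+t\ge2$, connectivity is no longer sufficient. However, every such mediator with full support has a bounded implementation.
\end{itemize}

For example, a light that shows green to exactly one of two drivers, chosen at random, cannot be replaced by bounded talk, however many bystanders help. If it also shows red to both with some positive rational probability, then three bystanders suffice against one deviator. Similarly, a public coin cannot be generated. But a coin that each player sees through independent noise of any rational rate in $(0,1/2)$ can be generated exactly and with perfect privacy.

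Our protocols replace agreement by approximate agreement, and then remove the resulting error. For connected supports, we lay out a tour of a spanning tree of the support around a circle. The players read their actions at nearby points of the circle. The tour crosses each edge once in each direction, and this makes the effects of their disagreement cancel exactly. For full support, we start from an approximate protocol and repair its error, first for single players, then for pairs, and so on. The repairs work because each player has only a bounded number of situations to repair, however accurate the approximate protocol is made.

We build on several earlier ideas. Connectivity is the classical obstruction to solving a decision task with one crash \cite{MW,BMZ}, and topology governs the case of more crashes \cite{HS}. Our necessity proof is an adaptation of \cite{FLP,MW}. Albouy et al.\ \cite{Albouy} study which families of output sets a crash-prone system can produce. These works concern which outputs may occur, whereas a mediator also fixes their probabilities and what each coalition learns. Closest to our constructions is the work of Freitas, Kuznetsov, and Tonkikh \cite{FKT}. They weight secret-shared random numbers by the results of approximate agreement, and obtain coins that are nearly equal, or equal with high probability. We use their weighting idea. What we add is the passage from approximate coins to prescribed joint distributions, with private outputs, types, and no error.

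We do not characterize the implementable mediators of Bayesian games when the outcome depends on the scheduler, or when $k+t\ge2$ and the support is not full. Nor do we claim that $n>4k+4t$ is necessary for the mediators treated here.

\section{Definitions}\label{sec:def}

{\bf Games and outcome functions:}
The \emph{underlying game} $\Gamma$ has players $[n]=\{1,\dots,n\}$. Player $i$ has a finite type set $X_i$, a finite action set $A_i$, and a utility function on $X\times A$, where $X=\prod_iX_i$ and $A=\prod_iA_i$. The prior on $X$ has full support. The game has \emph{complete information} if $|X|=1$. An \emph{outcome function} $p$ gives a distribution $p(\cdot\mid x)$ on $A$ for each $x\in X$. We write $p_I$ for its marginal on the actions of $I\subseteq[n]$. We call $p$ \emph{rational} if all its probabilities are rational.

{\bf Asynchronous games:}
We use the model of ADGH. In the \emph{cheap-talk game} $\Gamma_{\CT}$, the players communicate over private authenticated channels. In a \emph{mediator game} $\Gamma_d$, honest players communicate only with a mediator, who follows a strategy $\sigma_d$; deviators may also send messages to each other.

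At each step, a \emph{scheduler} picks a participant and a set of messages in transit to it. The participant reads these messages, may randomize, and may send messages. A player may also make its one move in $\Gamma$, and may keep talking after it has moved. The scheduler must deliver every message and pick every participant infinitely often. A deterministic scheduler bases its choices on the pattern of steps, sends, and deliveries so far; it does not see contents. A general scheduler is a distribution over deterministic ones.

Recommended strategies are message-driven: apart from its first step, a participant ignores steps at which it receives nothing. At each step they randomize over a finite set. \emph{In mediator games we assume that they use rational probabilities.} Deviators are subject to none of these restrictions.

{\bf Implementation:}
A strategy profile $\vec\sigma$ and a scheduler $\sigma_e$ induce an outcome function $o(\vec\sigma,\sigma_e)$. Let $O(\vec\sigma)$ be the set of these functions as $\sigma_e$ varies. A cheap-talk profile $\vec\sigma_{\CT}$ \emph{implements} $\vec\sigma+\sigma_d$ if $O(\vec\sigma_{\CT})=O(\vec\sigma+\sigma_d)$, and \emph{weakly implements} it if $O(\vec\sigma_{\CT})\subseteq O(\vec\sigma+\sigma_d)$. A profile is \emph{scheduler-independent} if it has only one outcome function. For scheduler-independent mediators, the two notions of implementation coincide.

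{\bf Boundedness:}
Throughout, $s=k+t\ge1$.

\begin{definition}
A profile is \emph{$s$-bounded} if there is a number $B$ such that, in every history in which at most $s$ players deviate, all the other players move, and they and the mediator (if there is one) send at most $B$ messages in total.
\end{definition}

This must hold for all types, all schedulers, and all results of the random choices. ADGH give two conventions for a player who never moves: a default move, or a ``will'' that depends on the infinite history, as in \cite{AH}. Honest players in a bounded profile need neither, so our protocols work under both. Our impossibility results concern bounded profiles; they do not cover protocols whose honest players rely on wills or default moves.

{\bf Connectivity and no-signaling:}
Two action profiles are \emph{adjacent} if they differ in exactly one coordinate. A nonempty subset of $A$ is \emph{connected} if it induces a connected graph. An outcome function $p$ is \emph{connected} if $\supp\,p(\cdot\mid x)$ is connected for every $x$. It has \emph{full support} if this set is always $A$.

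We call $p$ \emph{no-signaling} if $p_I(\cdot\mid x)$ depends only on $x_I$, for every $I$. We then write $p_I(\cdot\mid x_I)$. The term comes from physics \cite{PR}; in game theory the condition is a form of belief invariance \cite{Forges06,AFRSW}. A no-signaling $p$ can be sampled \emph{sequentially}, in any order of the players. If the players in $I$ have received $a_I$, then the next player $j$ receives $a_j$ with probability
\[
p_{I\cup\{j\}}(a_I,a_j\mid x_I,x_j)\,/\,p_I(a_I\mid x_I).
\]
Each draw uses only the types of the players served so far.

\section{Solution concepts}

We use the ex post solution concepts of ADGH. Let $u_i(p\mid x_K)$ be the expected utility of $i$ under the outcome function $p$, given that the players in $K$ have types $x_K$.

\begin{definition}\label{def:robust}
A profile $\vec\sigma$ is \emph{$(k,t)$-robust} (resp., \emph{strongly $(k,t)$-robust}) if the following hold for all schedulers $\sigma_e$, all $x\in X$, all sets $T$ with $|T|\le t$, and all strategies $\vec\tau_T$. Write $p^T=o((\vec\sigma_{-T},\vec\tau_T),\sigma_e)$.
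\begin{itemize}
\item[(a)] $u_i(p^T\mid x_T)\ge u_i(o(\vec\sigma,\sigma_e)\mid x_T)$ for all $i\notin T$.
\item[(b)] For all $K$ disjoint from $T$ with $1\le|K|\le k$, and all $\vec\tau_K$,
\[
u_i\bigl(o((\vec\sigma_{-(K\cup T)},\vec\tau_K,\vec\tau_T),\sigma_e)\mid x_K\bigr)\le u_i(p^T\mid x_K)
\]
for some (resp., all) $i\in K$.
\end{itemize}
\end{definition}

A $(1,0)$-robust profile is an \emph{ex post equilibrium}. We say that $\vec\sigma_{\CT}$ \emph{preserves the robustness} of $\vec\sigma+\sigma_d$ if, for every choice of utilities that makes $\vec\sigma+\sigma_d$ (strongly) $(k,t)$-robust in $\Gamma_d$, the profile $\vec\sigma_{\CT}$ is (strongly) $(k,t)$-robust in $\Gamma_{\CT}$.

Finally, $p$ is a \emph{communication equilibrium} if no single player gains by misreporting its type, disobeying, or both, when a mediator collects all the reports and then privately recommends actions according to $p$. With complete information, this is a \emph{correlated equilibrium}.

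\section{Main theorems: formal statements}

Our first theorem covers all bounded mediators in games of complete information. For a rational distribution $\mu$, let $\den(\mu)$ be the least common denominator of its probabilities.

\begin{theorem}\label{thm:complete}
Suppose that $\Gamma$ has complete information, $\vec\sigma+\sigma_d$ is $s$-bounded, and $n>4s$. The following are equivalent.
\begin{itemize}
\item[(a)] Some $s$-bounded cheap-talk profile weakly implements $\vec\sigma+\sigma_d$.
\item[(b)] Some distribution in $O(\vec\sigma+\sigma_d)$ has connected support.
\item[(c)] Some $s$-bounded cheap-talk profile weakly implements $\vec\sigma+\sigma_d$ and preserves its robustness.
\end{itemize}
Moreover, a rational $\mu\in O(\vec\sigma+\sigma_d)$ is the outcome of a scheduler-independent $s$-bounded cheap-talk profile if and only if its support is connected. In that case the profile can be chosen to preserve robustness, and so that in every history the honest players send a number of bits polynomial in $n$, $|\supp\,\mu|$, and $\log\den(\mu)$.
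\end{theorem}

In Bayesian games we consider scheduler-independent mediators. They have a simple description.

\begin{proposition}\label{prop:ns}
The outcome function of an $s$-bounded scheduler-independent profile, with or without a mediator, is no-signaling. Every rational no-signaling outcome function is that of an $s$-bounded scheduler-independent profile with a mediator.
\end{proposition}

\begin{theorem}\label{thm:one}
Suppose that $s=1$, $n\ge5$, and $\vec\sigma+\sigma_d$ is $1$-bounded and scheduler-independent, with outcome function $p$. Some $1$-bounded cheap-talk profile implements $\vec\sigma+\sigma_d$ if and only if $p$ is connected. In that case the profile can be chosen to preserve robustness.
\end{theorem}

For the classical solution concepts we get the following characterization.

\begin{corollary}\label{cor:comm}
Let $p$ be a rational communication equilibrium of a game with $n\ge5$ players. The cheap-talk game has a $1$-bounded ex post equilibrium that yields $p$ under every scheduler if and only if $p$ is no-signaling and connected. In particular, a rational correlated equilibrium can be obtained in this way if and only if its support is connected.
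\end{corollary}

With larger coalitions, full support is sufficient, while connectivity is not.

\begin{theorem}\label{thm:full}
Suppose that $n>4s$ and that $\vec\sigma+\sigma_d$ is $s$-bounded and scheduler-independent, with an outcome function of full support. Then some $s$-bounded cheap-talk profile implements $\vec\sigma+\sigma_d$ and preserves its robustness.
\end{theorem}

\begin{theorem}\label{thm:example}
If $s\ge2$ and $n\ge3$, there is an $s$-bounded scheduler-independent mediator profile with a connected outcome function that no $s$-bounded cheap-talk profile implements.
\end{theorem}

We make no claim of efficiency in Theorems~\ref{thm:one} and~\ref{thm:full}.

\section{Secure realization and rules}\label{sec:rules}

Our positive results go through a notion of security that does not mention utilities. Let $p$ be no-signaling and let $C\subseteq[n]$. In an \emph{attack} on $p$, the coalition $C$ knows $x_C$. It repeatedly \emph{queries} a new member $j$ with a report $\hat x_j$, and receives a recommendation $a_j$ by sequential sampling. After querying all its members, it chooses their actions. The other players are then served with their true types and obey. Under a deterministic attack, the recommendations are $a$ with probability
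\begin{equation}\label{eq:attack}
p(a\mid \hat x_C,x_{-C}),
\end{equation}
where $\hat x_C$ are the reports made when the answers are $a_C$. A general attack $\beta$ is a mixture of the finitely many deterministic ones. We write $p^\beta$ for its outcome function.

\begin{definition}
A cheap-talk profile \emph{securely realizes} $p$ if it is $s$-bounded and, for every $C$ with $|C|\le s$ and every adversary that controls both $C$ and the scheduler, the outcome function is $p^\beta$ for some attack $\beta$ by $C$.
\end{definition}

Taking $C=\emptyset$ shows that such a profile yields $p$ under every scheduler.

We now reduce secure realization to a problem with no communication in it. Each player $j$ will secret-share its type and a random value $r_j$. The players cannot agree on who has done so, but they can agree approximately, on a scale from $0$ to $L$. They do this once for each \emph{level} $\ell\in\{n-s,\dots,n\}$, when $\ell$ players have shared, so that latecomers are eventually counted.

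\begin{definition}
Fix an integer $L\ge1$. A \emph{position} $v$ consists of a player $i$ and vectors $w^{n-s},\dots,w^m\in\{0,\dots,L\}^n$ such that $w^\ell$ has at least $\ell$ coordinates equal to $L$, and $m$ is the first level with $w^m_i=L$. We call $w^{n-s}$ the \emph{first vector} of $v$. Let $D(v)$ be the set of $j$ such that $w^\ell_j>0$ for some $\ell$.

A \emph{face} is a nonempty set $V$ of positions of distinct players such that
\begin{itemize}
\item[F1.] any two members differ by at most $1$ in each coordinate of each level that they both have; and
\item[F2.] there are $n-s$ coordinates that equal $L$ in the first vectors of all members.
\end{itemize}
We write $I(V)$ for the set of players of $V$.
\end{definition}

A nonempty subset of a face is a face. If $v$ is a position of $i$, then $i\in D(v)$ and $|D(v)|\ge n-s$.

\begin{definition}\label{def:rule}
A \emph{rule} for a no-signaling $p$ consists of $L$, a finite set $R$, and, for each position $v$ of each player $i$, a function $F_v$ that maps $(x_j,r_j)_{j\in D(v)}$, with $r_j\in R$, to $A_i$. We require the following for every face $V$, every $x$, every $C$ with $|C|\le s$, and every fixed $r_C$. If the $r_j$ with $j\notin C$ are independent and uniform, then $(F_v)_{v\in V}$ has distribution $p_{I(V)}(\cdot\mid x_{I(V)})$.
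\end{definition}

\begin{theorem}\label{thm:compile}
If $n>4s$ and $p$ has a rule, then some cheap-talk profile securely realizes $p$. In every history, the honest players send a number of bits polynomial in $n$, $\log L$, $\log|R|$, $\log|X|$, and the largest Boolean circuit size of the functions $F_v$.
\end{theorem}

\section{Proofs of the main theorems}

\subsection{Consequences of boundedness}

Fix an $s$-bounded cheap-talk profile and a type profile. A \emph{configuration} consists of the local states and the messages in transit. An \emph{event} at $i$ is a step of $i$, following its strategy, that is either its first step or reads a nonempty set of messages. The event includes a positive-probability result of the randomization at that step. Every sequence of events has length at most $n+B$. If no event is enabled, then everyone has moved, by boundedness. For a reachable configuration $c$, let $\Out(c)$ be the set of action profiles that result from maximal sequences of events from $c$.

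\begin{lemma}\label{lem:conn}
$\Out(c)$ is connected for every reachable $c$. Hence, for each type profile, some scheduler yields a distribution with connected support.
\end{lemma}

\begin{proof}
We use induction on the length of the longest sequence of events from $c$. If it is $0$, then $\Out(c)$ is a singleton. Otherwise, $\Out(c)$ is the union of the connected sets $\Out(ce)$ over the events $e$ enabled at $c$. Consider two such events $e$ and $e'$.

If they are at different players, they can be applied in either order with the same result. So $\Out(ce)$ and $\Out(ce')$ intersect.

If they are both at $i$, take a maximal sequence of events from $c$ at players other than $i$. At its end all these players have moved, since $i$ might have deviated by falling silent at $c$. The same sequence can be applied after $e$ and after $e'$, because these events only change the state of $i$, remove messages addressed to $i$, and add messages. So $\Out(ce)$ and $\Out(ce')$ contain profiles that are equal or adjacent. It follows that $\Out(c)$ is connected.

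Let $c_0$ be the initial configuration. Every scheduler yields profiles in $\Out(c_0)$. Each profile in $\Out(c_0)$ has positive probability under some scheduler, namely one that follows the corresponding sequence of events for as long as it can. A mixture of these schedulers has support $\Out(c_0)$.
\end{proof}

The \emph{round-robin} scheduler picks the participants cyclically and always delivers all pending messages. We use the following observation twice. Suppose that it runs a bounded profile but leaves out at most $s$ players. Then activity ceases within a number of rounds that depends only on $B$. By then all the players who were not left out have moved, since the others might be silent deviators.

\begin{proof}[Proof of Proposition~\ref{prop:ns}]
Let $p$ be the outcome function. By the observation, there is a scheduler under which all players except $j$ move before $j$ is first picked. So $p_{[n]\setminus\{j\}}$ does not depend on $x_j$. Hence $p_I$ does not depend on $x_j$ for any $j\notin I$, and $p$ is no-signaling.

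For the converse, each player sends its type to the mediator and obeys the reply. The mediator answers the first report of each player on arrival, by sequential sampling. This is $s$-bounded. In honest play, the message pattern does not depend on the types or the recommendations. So neither does the order of arrival, and the outcome function is $p$.
\end{proof}

We also record that a bounded mediator profile has a rational outcome function under every deterministic scheduler. Indeed, honest play is then a finite tree of random choices with rational probabilities.

\subsection{From secure realization to robustness}

As in ADGH, we exploit the fact that robustness must hold for schedulers that help the deviators coordinate.

\begin{lemma}\label{lem:transfer}
Let $\vec\sigma+\sigma_d$ be $s$-bounded and let $p\in O(\vec\sigma+\sigma_d)$. Suppose that $\Gamma$ has complete information or that $\vec\sigma+\sigma_d$ is scheduler-independent. Then every profile that securely realizes $p$ preserves the robustness of $\vec\sigma+\sigma_d$.
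\end{lemma}

\begin{proof}
Let $T$ and $K$ be disjoint, with $|T|\le t$ and $|K|\le k$. Let $\beta$ be an attack by $T$ and $\beta'$ an attack by $K\cup T$; if $K=\emptyset$, take $\beta'=\beta$. We construct one scheduler and strategies $\vec\tau_T,\vec\tau_K$ in $\Gamma_d$ that yield $p$ if no one deviates, $p^\beta$ if only $T$ deviates, and $p^{\beta'}$ if both sets deviate. This suffices. By secure realization, each inequality of Definition~\ref{def:robust} in $\Gamma_{\CT}$ compares two outcome functions of this form, and so is one of the inequalities that hold in $\Gamma_d$.

Take a scheduler $\sigma_e$ that yields $p$; in the scheduler-independent case, take round-robin. The new scheduler applies $\sigma_e$ to the message pattern with all player-to-player messages erased. It holds back those messages until every player has taken a step, and from then on delivers them whenever their recipient is picked.

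At its first step, each deviating member of $T$ greets all of $T$, itself included. Each deviating member of $K$ greets all of $K\cup T$. A deviator receives all its greetings at once, and so learns which coalition $C$ is deviating. The members of $C$ send their types to the least member, the \emph{leader}. The leader draws a deterministic attack from $\beta$ or $\beta'$, as appropriate. It obtains answers to its queries as described next, and finally tells the members what to play.

With complete information, each $j\in C$ runs $\sigma_j$ from the beginning, but sends the resulting action to the leader instead of playing it. These actions and those of the honest players have joint distribution $p$, as (\ref{eq:attack}) requires.

In the scheduler-independent case, the $m$th member to be queried starts running $\sigma_j$ at round $mN$, with its reported type. Until then it stores the mediator's messages. Again it sends the resulting action to the leader. For large enough $N$, the observation above shows that each answer arrives in time for the next query. Fix $a\in A$, and consider the order and the reports $\hat x_C$ that the answers $a_C$ lead to. As long as the answers agree with $a$, the run is an honest run on the types $(\hat x_C,x_{-C})$, under a scheduler that delays the starts of the members of $C$ by fixed amounts. By scheduler-independence, the recommendations are $a$ with probability (\ref{eq:attack}).
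\end{proof}

\subsection{Proof of Theorem~\ref{thm:compile}}

We work over a field of prime order between $n+1$ and $2n$. A \emph{sharing} of a field element is a polynomial of degree at most $s$ with that constant term. The \emph{share} of player $j$ is its value at $j$. We use two known protocols. Neither uses consensus, and both have polynomial communication in every history.
\begin{itemize}
\item \emph{Reliable broadcast}, for $n>3s$ \cite{Bracha}. An honest sender's message is eventually delivered to all honest players. If one honest player delivers a message in some instance, then all eventually deliver that message, and no other.
\item \emph{Asynchronous verifiable secret sharing}, for $n>4s$ (\cite{BCG}; see also \cite{AAPS}). This emulates the following service with perfect security and no error, also when run concurrently with other protocols. A dealer submits a polynomial of degree at most $s$, and then each player eventually receives its share, at a time chosen by the adversary. A deviating dealer may submit any such polynomial at any time, or none. Of an honest dealer's polynomial, the adversary learns only the deviators' shares.
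\end{itemize}
We describe the protocol in terms of this service. Its three parts run concurrently.

{\bf Dealing:}
Player $j$ chooses $r_j\in R$ uniformly, and deals random sharings of the bits of $(x_j,r_j)$. It also deals $s+1$ uniformly random polynomials of degree at most $s$, called \emph{masks}, for each player $i$ and each multiplication gate that the evaluation for $i$ may need. We say that $j$ \emph{has dealt} once it has submitted all these polynomials. Whatever constant terms a deviator submits are read as a legal pair $(\hat x_j,r_j)$: nonzero elements are read as $1$, and illegal strings as a default value. This decoding is built into the circuits below.

{\bf Finding positions:}
For each level $\ell$, the players run rounds $0,1,\dots,2+\lceil\log_3L\rceil$, with one broadcast per player in each round. This part combines message validation \cite{Bracha}, the common-core argument of \cite{CR}, and approximate agreement \cite{DLPSW}, much as in \cite{FKT}.

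In round $0$, a player waits until it has all its shares from $\ell$ dealers, and broadcasts a set of $\ell$ such dealers. A recipient \emph{validates} this broadcast once it too has all its shares from them. In each later round, a player waits until it has validated the previous round's broadcasts of $n-s$ players, and broadcasts a set of $n-s$ such players. A recipient validates this once it has validated the same $n-s$ broadcasts. Sets of the wrong size are ignored.

Call a broadcast \emph{valid} if some honest player ever validates it. By induction on the round, all honest players then do. Each valid broadcast is assigned a vector in $[0,1]^n$, which anyone who validates it can compute. In round $0$, this is the indicator vector of the set. In rounds $1$ and $2$, it is the coordinatewise maximum of the vectors of the $n-s$ broadcasts named. In later rounds, it is their average. If the last broadcast of $i$ at level $\ell$ is valid and has vector $z$, then the \emph{weights} of $i$ at that level are $w^\ell_j=\lfloor Lz_j\rfloor$. This applies to deviators too.

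\begin{lemma}\label{lem:weights}
In every history, the weight vectors of level $\ell$ have the following properties. A coordinate $j$ is positive only if $j$ has dealt. There are $\ell$ coordinates that equal $L$ in all the vectors. Any two vectors differ by at most $1$ in each coordinate. If at least $\ell$ players ever deal, then every honest player gets such a vector.
\end{lemma}

\begin{proof}
The first and last claims follow by induction on the round.

If there is a weight vector at all, there are at least $n-s$ valid broadcasts in round $1$, each naming $n-s$ players. So some player $j$ is named in at least $(n-s)^2/n>s$ of them. A valid broadcast of round $2$ omits only $s$ players, so it names one of these broadcasts. Its vector therefore equals $1$ on the $\ell$ dealers that $j$ announced in round $0$. Averaging preserves this.

Two sets of size $n-s$ each have at most $s$ elements outside the other. So each averaging round multiplies the range of every coordinate by at most $s/(n-s)<1/3$. The final range is at most $1/L$, which gives the third claim.
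\end{proof}

The position of $i$ is the sequence of its weight vectors, from level $n-s$ up to the first level at which its own coordinate is $L$, provided that all these vectors exist. Each player has at most one position. By Lemma~\ref{lem:weights}, the positions that occur in a history form a face. Every honest player gets a position: if exactly $m$ players ever deal, then $m\ge n-s$, and at level $m$ all of them have weight $L$.

{\bf Evaluation:}
Once a player knows the position $v$ of $i$, it has its shares from all dealers in $D(v)$. It then joins the evaluation of a fixed arithmetic circuit for $F_v$, whose output wires carry a fixed encoding of the action. Each wire holds a sharing, and linear gates are computed locally.

For multiplication we open a masked product, as in \cite{BH07}. Suppose that the input wires hold $f$ and $g$. For $0\le m\le s$, let $\rho_m$ be the sum, over the dealers in $D(v)$, of their $m$th masks for $i$ and this gate. Let
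\[
P(Y)=f(Y)g(Y)+\sum_{m=0}^{s}Y^m\rho_m(Y).
\]
Each player $j$ sends $P(j)$ to everyone. It then waits until $3s+1$ of the values it has received lie on a polynomial of degree at most $2s$. This must happen, since $n-s\ge3s+1$. The polynomial is $P$, since at least $2s+1$ of those values are honest. The output wire holds $P(0)-\rho_0(Y)$, which is a sharing of $f(0)g(0)$.

At the end, everyone sends its shares of the circuit's outputs to $i$. Player $i$ decodes each output from $2s+1$ consistent shares, and plays the resulting action.

Thus in every history each honest player moves, and it plays $F_v$ for its position $v$. The number of subprotocols is fixed in advance, which gives $s$-boundedness and the bound on communication.

{\bf Security:}
Fix $C$, an adversary, and $x$. Choose $C^+\supseteq C$ with $|C^+|=s$, and let $Z(Y)=\prod_{j\in C^+}(1-Y/j)$. A sharing is determined by its constant term and its values on $C^+$. Changing only the constant term adds a multiple of $Z$.

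We describe a simulator that runs the adversary and keeps track of the values on $C^+$ of all sharings.
\begin{itemize}
\item For an honest dealer, it chooses these values uniformly. This is their true distribution, whatever the constant terms are. For a deviating dealer, it sees the submitted polynomials.
\item It finds positions on behalf of the honest players exactly as they would. That part of the protocol uses no secrets.
\item When an honest player is first about to send a value of some $P$, it chooses $P$ uniformly among the polynomials of degree at most $2s$ with the known values on $C^+$.
\item When an honest player is first about to send an output share to some $i\in C$, it queries $i$ with the report $\hat x_i$ that $i$ has dealt. The answer $a_i$ and the known values on $C^+$ determine the output sharings.
\end{itemize}
The simulator then has $C$ play what the adversary plays in the simulated run, using wills or default moves if necessary. It queries any remaining members of $C$ arbitrarily and ignores their answers. So it defines an attack $\beta$.

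The third step has the right distribution. The set $D(v)$ contains an honest dealer. The constant terms $\zeta_0,\dots,\zeta_s$ of its masks for this gate are uniform, and independent of all types, all $r_j$, and the run so far. They contribute $Z(Y)\sum_m\zeta_mY^m$ to $P$. This is a uniform polynomial of degree at most $2s$ that vanishes on $C^+$. The $\zeta_m$ have no further effect, since the sharing on the output wire is determined by the true wire value and its values on $C^+$.

It follows that the real run has the same distribution as the following \emph{hybrid}. The honest $r_j$ are drawn independently of the coins of the simulator and the adversary. The query for a deviator with position $v$ is answered by $F_v$, and an honest player with position $v$ plays $F_v$.

It remains to compare the hybrid with $\beta$. The difficulty is that the adversary may choose positions and dealings after seeing some answers. Fix the coins of the simulator and the adversary. The simulated run is then a function of the answers alone. For $a\in A$, consider the run in which each query $j$ is answered by $a_j$. Let $I$ consist of the honest players and the deviators queried during this run. The run determines the face $V$ of their positions, the reports $\hat x_C$, and the values $r_C$; use arbitrary values for players who never deal. Put $\hat x=(\hat x_C,x_{-C})$.

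By induction on the queries, the hybrid produces this run and the honest actions $a_{-C}$ if and only if $(F_v)_{v\in V}=a_I$, where the $F_v$ are evaluated on these \emph{fixed} $\hat x$ and $r_C$ and on the honest $r_j$. By Definition~\ref{def:rule}, this has probability $p_I(a_I\mid\hat x_I)$. Under $\beta$, the same run and honest actions have the same probability, by sequential sampling. So the outcome function is $p^\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:complete}}

The following lemma turns approximate agreement on a point of a circle into an exact sample.

\begin{lemma}\label{lem:tour}
Let $\mu$ be a rational distribution on $A$ with connected support $S$, and let $M$ be a positive multiple of $n|S|\den(\mu)$. There is a map $\varphi:\Z_M\to S$ with the following property. If $y$ is uniform on $\Z_M$, and $\delta_1,\dots,\delta_n$ are fixed integers that differ pairwise by at most $n$, then
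\[
(\varphi_1(y+\delta_1),\dots,\varphi_n(y+\delta_n))
\]
has distribution $\mu$.
\end{lemma}

\begin{proof}
Assume that $|S|\ge2$, since the other case is trivial. Take a spanning tree of $S$ and a closed walk that crosses each tree edge once in each direction. Repeat the walk periodically to get profiles $(b^q)_{q\in\Z}$. Let $i(q)$ be the player whose action changes between $b^{q-1}$ and $b^q$.

In one period, each $a\in S$ is visited fewer than $|S|$ times, and $M\mu(a)$ is an integer that is at least $n|S|$. So we can choose periodic integer lengths $\lambda_q\ge n$ such that the lengths of the visits to $a$ in one period add up to $M\mu(a)$. Put $c_0=0$ and $c_{q+1}=c_q+\lambda_q$ for all $q\in\Z$. Define $\varphi(y)=b^q$ for $c_q\le y<c_{q+1}$. This map has period $M$.

Now shift each breakpoint by the offset of the one player whom it concerns: let $c'_q=c_q-\delta_{i(q)}$. Then
\begin{equation}\label{eq:length}
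c'_{q+1}-c'_q=\lambda_q+\delta_{i(q)}-\delta_{i(q+1)}\ge0,
\end{equation}
so the intervals $[c'_q,c'_{q+1})$ partition $\Z$.

We claim that the players' profile is $b^q$ whenever $c'_q\le y<c'_{q+1}$. Fix $i$, and let $q'$ satisfy $c_{q'}\le y+\delta_i<c_{q'+1}$. For every $m$ with $i(m)=i$,
\[
m\le q'\iff c_m\le y+\delta_i\iff c'_m\le y\iff m\le q.
\]
So the action of $i$ does not change along the walk between $b^q$ and $b^{q'}$. Hence $\varphi_i(y+\delta_i)=b^q_i$, as claimed.

The probability of $a$ is therefore $1/M$ times the sum of (\ref{eq:length}) over the visits to $a$ in one period. Each tree edge at $a$ is used once to enter $a$ and once to leave it. The offsets thus cancel, and the sum is $M\mu(a)$.
\end{proof}

Given such a $\mu$, let $L=M=n|S|\den(\mu)$ and $R=\{0,\dots,M-1\}$. For a position $v$ of player $i$ with first vector $w$, put
\[
F_v=\varphi_i\Bigl(\sum_{j}\lfloor w_jr_j/L\rfloor\Bigr).
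\]
This depends only on the $r_j$ with $j\in D(v)$. To check that it is a rule, fix a face $V$ and a set $C$. By F2, some $j^*\notin C$ has weight $L$ in the first vectors of all members of $V$. Condition on all $r_j$ with $j\ne j^*$. Player $i$ then evaluates $\varphi_i$ at $r_{j^*}+\delta_i$, where $r_{j^*}$ is uniform and $\delta_i$ is fixed. By F1, corresponding terms of two players' sums differ by at most $1$, so the $\delta_i$ differ by at most $n$. Give each player outside $I(V)$ the offset of some player in $I(V)$. Lemma~\ref{lem:tour} shows that $(F_v)_{v\in V}$ has distribution $\mu_{I(V)}$.

Computing $F_v$ takes $O(n)$ arithmetic operations and $O(|S|)$ comparisons on numbers of $O(\log M)$ bits. So Theorem~\ref{thm:compile} securely realizes $\mu$ with the stated communication. If $\mu\in O(\vec\sigma+\sigma_d)$, robustness is preserved by Lemma~\ref{lem:transfer}. Together with Lemma~\ref{lem:conn}, this proves the last part of the theorem.

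For the equivalence, (c) trivially implies (a), and (a) implies (b) by Lemma~\ref{lem:conn}. Suppose that (b) holds, with connected support $S$. The scheduler in question is a mixture of deterministic ones. So for each $a\in S$, some deterministic scheduler gives $a$ positive probability and has support within $S$. The uniform mixture of these $|S|$ schedulers yields a rational distribution with support $S$. Applying the construction to it gives (c). \qed

\subsection{Proof of Theorem~\ref{thm:one}}

For this proof and the next, we need randomness whose distribution the deviators cannot affect. Let $\mathcal Q$ be the family of sets of more than $s$ players, and let $R=(\Z_N)^{\mathcal Q}$. For $Q\in\mathcal Q$, put $\omega_Q=\sum_{j\in Q}r_j(Q)$. For every $C$ with $|C|\le s$ and every fixed $r_C$, the $\omega_Q$ are independent and uniform. The function $F_v$ may use $\omega_Q$ whenever $Q\subseteq D(v)$.

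When we \emph{draw} variables from $\omega_Q$, we split $\omega_Q$ into independent uniform components and use one for each draw. We make finitely many draws, all with rational probabilities, so a suitable $N$ can be chosen at the end.

The necessity of connectivity is Lemma~\ref{lem:conn}. For sufficiency, note that $p$ is rational and no-signaling. Choose one $M$ for which Lemma~\ref{lem:tour} applies to every $p(\cdot\mid x)$, and call the resulting maps $\varphi^x$. Let $L=M$.

Draw a uniform $y^0\in\Z_M$ from $\omega_{[n]}$. For each player $j$, draw two things from $\omega_{[n]\setminus\{j\}}$. The first is a profile $b^j$ for the players other than $j$, with distribution $p_{[n]\setminus\{j\}}(\cdot\mid x_{-j})$. The second is a point $y^j$, uniform among those $y$ with $\varphi^x_{-j}(y)=b^j$. Since $\varphi^x$ maps the uniform distribution to $p(\cdot\mid x)$, the point $y^j$ is uniform on $\Z_M$. Let $d^j\in\{0,\dots,M-1\}$ be congruent to $y^0-y^j$. Then $d^j$ is independent of $y^j$.

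Let $v$ be a position of $i$ with first vector $w$. As $s=1$, there is a $j$ such that all coordinates of $w$ other than $j$ equal $L$. Put
\[
F_v=\varphi^x_i\bigl(y^j+\lfloor w_jd^j/L\rfloor\bigr).
\]
The choice of $j$ is ambiguous only if all coordinates equal $L$, and then $F_v=\varphi^x_i(y^0)$ for every choice. If $D(v)\ne[n]$, then $w_j=0$ and $i\ne j$. In that case $F_v=b^j_i$, which does not depend on $(x_j,r_j)$. So $F_v$ uses only the permitted data.

By F2, the same $j$ works for all members of a face. Condition on $d^j$. The point $y^j$ is still uniform, and by F1 the offsets differ by at most $1$. Lemma~\ref{lem:tour} shows that we have a rule. Theorem~\ref{thm:compile} and Lemma~\ref{lem:transfer} complete the proof. \qed

\begin{proof}[Proof of Corollary~\ref{cor:comm}]
Necessity follows from Proposition~\ref{prop:ns} and Lemma~\ref{lem:conn}. For sufficiency, the rule just constructed gives a secure realization of $p$. An attack by one player consists of a report followed by a choice of action. Since $p$ is a communication equilibrium, no such attack is profitable.
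\end{proof}

\subsection{Proof of Theorem~\ref{thm:full}}

The outcome function $p$ is rational and no-signaling, and has full support. By Theorem~\ref{thm:compile} and Lemma~\ref{lem:transfer}, it suffices to find a rule for it. We first find an approximate one.

For a position $v$, let $E(v)\subseteq D(v)$ be the set of players whose weight is at least $2$ at some level of $v$. The approximate rule will use only the types of players in $E(v)$. This margin will let a position compute the error made by its neighbors.

\begin{lemma}\label{lem:approx}
Let $p'$ be rational and no-signaling, and let $\eta>0$. There are $L\ge2$ and actions $G_v$, one for each position $v$, with the following properties. Each $G_v$ depends only on $x_{E(v)}$ and on draws from the $\omega_Q$ with $Q\subseteq D(v)$. For every face $V$ and every $x$, the distribution of $(G_v)_{v\in V}$ is within total variation distance $\eta$ of $p'_{I(V)}(\cdot\mid x_{I(V)})$.
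\end{lemma}

\begin{proof}
Let $\Xi$ be a finite set such that a uniform $\xi\in\Xi$ suffices to sample $p'$ sequentially, for every $x$ and every order. The $m$th draw uses the $m$th component of $\xi$. Thus the actions drawn along a prefix of a list do not depend on the rest of the list. Choose an integer $\Theta\ge2n^2/\eta$, and let $J=\Theta|\Xi|$. Let $L$ be a multiple of $2J$ with $L\ge2^{n+2}J/\eta$. Cut $\Z_L$ into $J$ equal arcs, labeled by the pairs $(\theta,\xi)\in\{1,\dots,\Theta\}\times\Xi$.

Draw a uniform $y_Q\in\{0,\dots,L-1\}$ from each $\omega_Q$. For a position $v$ of player $i$ with first vector $w$, let
\[
y_v=\sum_{Q\in\mathcal Q}\bigl\lfloor y_Q\min_{j\in Q}w_j/L\bigr\rfloor \bmod L,
\]
and let $(\theta_v,\xi_v)$ be the label of the arc that contains $y_v$. Form a list of players by going through the levels of $v$ in order. At each level, append in increasing order the players not yet listed whose weight is at least $\theta_vL/\Theta$. This threshold lies between $2$ and $L$, so the list contains $i$ and is contained in $E(v)$. Sample $p'$ along the list using $\xi_v$, and let $G_v$ be the action of $i$.

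Fix a face $V$, and a member $v^*$ with the most levels. The point $y_{v^*}$ is uniform, since for some $Q$ the minimum weight is $L$. By F1, every other $y_v$ is within cyclic distance $2^n$ of it. So all members have the same label, except with probability at most $2^{n+1}J/L\le\eta/2$.

For each level and coordinate, the members' weights take at most two consecutive values, and at most one of the $\Theta$ thresholds separates them. So the threshold of $v^*$ separates no such pair, except with probability at most $n^2/\Theta\le\eta/2$.

Outside these two events, every member uses $\xi_{v^*}$ and a prefix of the list of $v^*$. Extend the list of $v^*$ to all players, and sample along it using $\xi_{v^*}$. The result has distribution $p'(\cdot\mid x)$, since $\xi_{v^*}$ is uniform and independent of $\theta_{v^*}$. It agrees with $(G_v)_{v\in V}$ with probability at least $1-\eta$.
\end{proof}

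We now remove the error. Repairing one marginal at a time is familiar from the conversion of almost $k$-wise independent distributions to exact ones \cite{AGM}. Here the repair must be made by players who do not know which face they are in.

{\bf Making room:}
Let $\mathcal N_\gamma$ be the linear map on distributions that replaces each player's action, independently with probability $\gamma$, by a uniform one. For $\gamma<1$ it is invertible, and both it and its inverse commute with taking marginals. It tends to the identity as $\gamma\to0$. Since $p$ has full support, we can fix a rational $\gamma\in(0,1)$ for which $p'=\mathcal N_\gamma^{-1}p$ is a rational no-signaling outcome function. We apply Lemma~\ref{lem:approx} to $p'$, with an $\eta$ chosen below.

The \emph{top} of a face is its member with the most levels, with ties broken in favor of the larger player. If $v$ is the top of $V$, then F1 gives
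\begin{equation}\label{eq:margin}
E(v')\subseteq D(v)\quad\text{for all }v'\in V.
\end{equation}
F1 also shows that each position is the top of at most $\Delta=(1+n3^{n^2})^n$ faces. It is crucial that $\Delta$ does not depend on $L$.

{\bf The rule:}
We will choose, for each face $W$ and each $x$, a \emph{correction} $h_W:A_{I(W)}\to[-1,1]$. We suppress $x$ in the notation. The correction will be rational, and will depend on $x$ only through the types of $\bigcup_{v\in W}E(v)$. It will also be \emph{balanced}: its average over any one coordinate is $0$.

For each position $v$, fix a set $Q(v)\in\mathcal Q$ with $Q(v)\subseteq E(v)$. All the following random choices for $v$ are fresh draws from $\omega_{Q(v)}$. Suppose that $v$ belongs to player $i$. Draw independent uniform actions $z_{v,1},\dots,z_{v,n}\in A_i$. Then draw a \emph{mode}, which determines $F_v$.
\begin{itemize}
\item \emph{Main}, with probability $1-\gamma$. Here $F_v=G_v$.
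\item \emph{Serve $j$}, with probability $\gamma/(2n)$ for each $j\in[n]$. Here $F_v=z_{v,j}$.
\item \emph{Repair $W$}, with probability $\gamma/(2\Delta)$ for each face $W$ with top $v$. Here $F_v=a_i$ with probability
\[
\frac{1+h_W\bigl((z_{v',i})_{v'\in W\setminus\{v\}},\,a_i\bigr)}{|A_i|}.
\]
\item \emph{Idle}, with the remaining probability. Here $F_v$ is uniform.
\end{itemize}
The probabilities in the repair mode sum to $1$ because $h_W$ is balanced. By (\ref{eq:margin}), $F_v$ uses only the data of players in $D(v)$.

{\bf The distribution on a face:}
We describe distributions by their densities with respect to the uniform distribution. All such densities are at most $|A|$. For a face $V$, let $f_V$, $g_V$, and $\pi_V$ be the densities of $(F_v)_{v\in V}$, of $(G_v)_{v\in V}$, and of $p_{I(V)}(\cdot\mid x_{I(V)})$. For the empty set, all three are $1$. We need $f_V=\pi_V$.

Condition on the modes of the members of $V$. Call a face $W\subseteq V$ \emph{active} if its top repairs $W$ and all its other members serve the player of the top. Distinct active faces are disjoint, since the mode of any member identifies the top, and the mode of the top identifies the face. The actions on an active face $W$ have density $1+h_W$.

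Suppose that a position $v\in V$ of player $i$ repairs a face $W$ that is not active. Then some $v'\in W\setminus\{v\}$ is outside $V$ or does not serve $i$. No member of $V$ other than $v$ uses $z_{v',i}$, since $v$ is the only position of $i$ in $V$. Averaging over $z_{v',i}$ removes $h_W$, so $F_v$ is uniform and independent of the other actions. Hence, if $V_0$ is the set of members in the main mode,
\begin{equation}\label{eq:density}
f_V=\mathbb E\Bigl[\,g_{V_0}\prod_{W\text{ active}}(1+h_W)\Bigr],
\end{equation}
where the expectation is over the modes.

In particular, $f_V$ involves only the corrections of faces contained in $V$. If $V$ itself is active, then $V_0$ is empty and no other face is active. So
\[
f_V=f_V^-+\kappa_Vh_V,
\qquad
\kappa_V=\frac{\gamma}{2\Delta}\Bigl(\frac{\gamma}{2n}\Bigr)^{|V|-1}
\ge\kappa:=\frac{\gamma}{2\Delta}\Bigl(\frac{\gamma}{2n}\Bigr)^{n-1},
\]
where $f_V^-$ is the density obtained with $h_V=0$.

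{\bf Choosing the corrections:}
Define $\varepsilon_0=0$ and $\varepsilon_m=|A|(\eta+2^n\varepsilon_{m-1})/\kappa$. This sequence is increasing, and $\varepsilon_n$ is $\eta$ times a constant that depends only on $n$, $|A|$, and $\gamma$. Choose $\eta$ so that $\varepsilon_n\le1$. This fixes $L$ and the $G_v$.

By induction on $|V|$, put
\[
h_V=(\pi_V-f_V^-)/\kappa_V,
\]
so that $f_V=\pi_V$. This function is rational and depends only on the permitted types. It is balanced, because averaging out the coordinate of $v$ turns $f_V^-$ into $f_{V\setminus\{v\}}$ and $\pi_V$ into $\pi_{V\setminus\{v\}}$, and these are equal by induction.

Finally, we show that $|h_V|\le\varepsilon_m\le1$, where $m=|V|$. If all corrections were $0$, then (\ref{eq:density}) would be the density of $\mathcal N_\gamma$ applied to the distribution of $(G_v)_{v\in V}$. By Lemma~\ref{lem:approx}, that density is within $|A|\eta$ of $\pi_V$ at every point. The corrections of the proper subsets of $V$ change the product in (\ref{eq:density}) by at most $(1+\varepsilon_{m-1})^n-1\le2^n\varepsilon_{m-1}$. Since $g_{V_0}\le|A|$,
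\[
|\pi_V-f_V^-|\le|A|(\eta+2^n\varepsilon_{m-1})=\kappa\,\varepsilon_m .
\]
This gives the bound. So the $F_v$ form a rule for $p$. \qed

\subsection{Proof of Theorem~\ref{thm:example}}

Players $1$ and $2$ have types in $\{0,1\}$, and players $1$, $2$, and $3$ have actions in $\{0,1\}$. All other type and action sets are singletons. Under $p$, the action $a_3$ is uniform. If $a_3=1$, the pair $(a_1,a_2)$ is uniform. If $a_3=0$, it is uniform subject to $a_1\oplus a_2=x_1x_2$, as in the box of Popescu and Rohrlich \cite{PR}.

This $p$ is no-signaling, so Proposition~\ref{prop:ns} provides a mediator for it. It is connected, since the four profiles with $a_3=1$ form a connected set, and every other profile in the support is adjacent to one of them.

Suppose that an $s$-bounded cheap-talk profile yields $p$ under every scheduler. Run players $3,\dots,n$ alone until they have no enabled event. As $s\ge2$, they have all moved. With positive probability $a_3=0$; fix such a run. It is possible for every type profile $x$, and leads to a configuration $c_x$.

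For each $x_1$, fix a maximal continuation without player $2$. In it, player $1$ makes some move $\alpha_1(x_1)$. This continuation is possible for both values of $x_2$. Define $\alpha_2(x_2)$ symmetrically.

By Lemma~\ref{lem:conn}, $\Out(c_x)$ is connected. It is contained in the set of profiles with $a_3=0$ and $a_1\oplus a_2=x_1x_2$, no two of which are adjacent. So it consists of a single profile, and
\[
\alpha_1(x_1)\oplus\alpha_2(x_2)=x_1x_2\qquad\text{for all }x_1,x_2 .
\]
Adding the four equations modulo $2$ gives $0=1$, a contradiction. \qed

\end{document}
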